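# An Effective-Bandwidth Law for Scheduling LTI Event-Triggered Control Systems with Small Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered control lowers the average traffic of a control loop, but a shared channel must be dimensioned so that no deadline is ever missed. We determine how much of the saving survives this requirement when a scheduler may advance transmissions. We consider $N$ disturbance-free LTI loops with a small relative threshold $\alpha$. The loops belong to a fixed compact family satisfying a generic condition, and start in fixed cones around their dominant modes. Up to lower-order terms, the capacity that a Chernoff bound assigns to independent sources with overflow probability $\sqrt\alpha$ suffices for a deterministic guarantee. An explicit scheduler has no collisions, and meets every deadline after a finite start-up. If the loop frequencies are randomly detuned by at most $1/N$, then with high probability no scheduler does better, up to the same terms. The required capacity then passes from the sum of the peak rates to the sum of the mean rates when $N$ is of order $\ln(1/\alpha)$. For fixed $N$ and rationally independent frequencies, state-dependent scheduling gains nothing over steady-state worst-case deadlines as $\alpha\to0$.

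## I. Introduction

In event-triggered control (ETC), a loop uses the network only when its sampling error has become large relative to its state [1]. When many loops share a channel, fewer transmissions on average need not allow a smaller channel. The loops may become busy simultaneously, and each triggering instant is a hard deadline.

Kolarijani and Mazo [2] approached this difficulty by abstracting the traffic of an LTI loop into a timed automaton whose locations are cones. Their stated purpose was to improve on the schedulability test based on minimum inter-sample times, so that the network could profit from the savings of ETC. Schedulers that avoid collisions by triggering early were then obtained from games on products of such models [3], [4]. Model reduction [5], software [6] and sharper transition tests [7] followed. These methods treat one instance at a time, and the product grows exponentially with the number of loops. They give no formula for the capacity that is needed.

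Other work concerns a single loop. For planar systems with a small threshold, inter-sample times approximately settle or oscillate, according to the closed-loop eigenvalues [8]; see also [9]. Average inter-sample times can be bounded, and sometimes computed, through abstractions [10], and they can be improved by early triggering [11]. These results do not say whether a scheduler can keep the busy periods of different loops apart forever.

The present paper answers that question for small thresholds. Put $\varepsilon=\sqrt\alpha$. In steady state, loop $i$ asks for about $r_i(\theta_i)/\varepsilon$ transmissions per unit time, where $\theta_i$ is the phase of its dominant mode and $r_i$ is an explicit function. We prove that the least number $C^*$ of transmissions per unit time that the channel must support satisfies

$$
\varepsilon C^*=\inf_{s>0}\frac1s\Big(\ln\frac1\varepsilon+\sum_{i=1}^N\ln\int_0^1e^{s r_i(\theta)}d\theta\Big)+O\big(\sqrt N\ln N+N\varepsilon^{1/5}\big).
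$$

The loops are disturbance-free, come from a compact family of regular loops (Definition 2), and start in fixed cones around their dominant modes. The upper bound holds for every such collection. The lower bound holds with probability at least $1-N^{-\ln N}$ after a random detuning of the frequencies by at most $1/N$, and it can fail without detuning. The main term is of order $N$.

That term is the effective-bandwidth expression of statistical multiplexing [12], [13], with $\varepsilon$ in place of the loss probability. Here, however, the traffic is deterministic and nothing is lost. The explanation is that early triggering changes the frequency of a loop by $O(\varepsilon)$. A scheduler must therefore endure the coincidences of peaks that occur within a time of about $1/\varepsilon$, and it can steer away from rarer ones.

The proofs borrow several ideas. The small-threshold description of one loop follows the planar picture of [8]. The choice of phases is in the spirit of Salem and Zygmund [14]. Rounding periods and grouping tasks is customary in pinwheel scheduling and related problems [15], [16], and the delay estimate comes from network calculus [17]. The lower bound adapts the doubling argument used for lattice coverings and covering codes [18], [19].

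Section II sets up the problem, and Section III constructs the scheduler. Section IV contains the main theorems. An example and conclusions follow in Sections V and VI, and the longer proofs of lemmas are in the Appendix.

## II. Preliminaries and Problem Setup

### A. Mathematical Preliminaries

Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\langle f\rangle$ denote the mean of a function on $\mathbb T$. The torus $\mathbb T^N$ carries the uniform probability measure $\operatorname{vol}$ and the maximum distance over coordinates. The Euclidean norm is $|\cdot|$, and the induced matrix norm is $\|\cdot\|$. Throughout, $N\ge2$.

**Definition 1 (Effective Bandwidth, cf. [12], [13]).** For continuous $r_1,\dots,r_N:\mathbb T\to[0,r_+]$, put

$$
S(\theta)=\sum_i r_i(\theta_i),\qquad m=\sum_i\langle r_i\rangle,\qquad \psi(s)=\sum_i\ln\langle e^{sr_i}\rangle .
$$

The effective bandwidth at level $L\ge0$ is

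$$
\mathcal E(L)=\inf_{s>0}\frac{L+\psi(s)}s .
$$

The following estimates are standard in large deviations.

**Lemma 1.** *For $L\geq0$ and $0<L_1\le L_2$:*

1. $m\le\mathcal E(L)\le\min\{m+r_+\sqrt{NL/2},\ \max S\}$;
2. $0\le\mathcal E(L_2)-\mathcal E(L_1)\le r_+(L_2-L_1)\sqrt{N/(2L_1)}$;
3. $\operatorname{vol}\{S\ge\mathcal E(L)-2r_+\sqrt N\}\ge\frac34e^{-L}$.

*Proof.* See Appendix.

The next lemma says that a random rotation brings *every* starting point near a given set, in a time not much longer than the inverse volume of that set.

**Lemma 2.** *There is an absolute constant $c$ with the following property. Let $\mathcal A\subset\mathbb T^N$ be a closed set of positive volume, and let $V$ be uniform on $\mathbb T^N$. With probability at least $1-N^{-\ln N}$, for every $\varphi\in\mathbb T^N$ there is an integer $k$ such that*

$$
0\le k\le\frac{e^{c\ln^2N}}{\operatorname{vol}\mathcal A},\qquad \operatorname{dist}(\varphi+kV,\mathcal A)\le\frac{c\ln N}N .
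$$

*Proof.* See Appendix.

### B. LTI Event-Triggered Control System

A loop is a triple $(A,B,K)$ with dynamics

$$
\dot\xi=A\xi+BK\hat\xi=F\xi+BKe,\qquad F=A+BK,\quad e=\hat\xi-\xi .
$$

The held state $\hat\xi$ is reset to $\xi$ at each transmission and is constant in between. The rule of [1], [2] demands a transmission as soon as $|e|^2\ge\alpha|\xi|^2$. From now on,

$$
\varepsilon=\sqrt\alpha,\qquad L=\ln(1/\varepsilon).
$$

If $\hat\xi(t)=\xi(t)=x$, then for small $\sigma$ and until the next transmission,

$$
\xi(t+\sigma)=x+\sigma Fx+O(\sigma^2)|x|. \tag{1}
$$

Suppose that $F$ has a simple real eigenvalue $\lambda$, or a simple pair $\lambda,\bar\lambda$ with $\operatorname{Im}\lambda>0$, whose real part exceeds that of all other eigenvalues. We call the loop *real* or *oscillatory*, respectively. Choose $v,w$ with

$$
Fv=\lambda v,\qquad w^TF=\lambda w^T,\qquad |v|=1,\qquad w^Tv=1 .
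$$

Put $y=w^T\xi$. Let $\xi_\perp$ be the spectral projection of $\xi$ associated with the remaining eigenvalues, and put $z=\xi_\perp/|y|$.

For an oscillatory loop, define the phase, the frequency and the mode shape by

$$
\theta=\frac{\arg y}{2\pi},\qquad \omega=\frac{\operatorname{Im}\lambda}{2\pi},\qquad \zeta(\theta)=2\operatorname{Re}(e^{2\pi\mathrm i\theta}v).
$$

Then $\xi=|y|(\zeta(\theta)+z)$. The *rate profile* and the *phase response* are

$$
r(\theta)=\frac{|F\zeta(\theta)|}{|\zeta(\theta)|},\qquad
g(\theta)=-\frac1{4\pi}\operatorname{Im}\big(e^{-2\pi\mathrm i\theta}w^TBKF\zeta(\theta)\big).
$$

For a real loop, set $r\equiv|\lambda|$ and $g\equiv0$, with a dummy phase $\theta(t)=t$ and $\omega=1$.

**Definition 2 (Regular Loop).** A loop is regular if $F$ is Hurwitz and the loop is either real, or oscillatory with $g\not\equiv0$.

**Remark 1.** For an oscillatory loop,

$$
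-4\pi g(\theta)=\operatorname{Im}\big(\lambda w^TBKv+\bar\lambda e^{-4\pi\mathrm i\theta}w^TBK\bar v\big),
$$

so $w^TBK\bar v\ne0$ implies $g\not\equiv0$. For fixed $F$, the quantity $w^TBK\bar v$ is a nonzero polynomial in $(B,K)$. Hence regular loops form an open set of full measure among the loops with $F$ Hurwitz. With a single input, $g\not\equiv0$ whenever $\lambda$ is not an eigenvalue of $A$, because then $w^TB\ne0$ and $Kv\ne0$.

We fix a compact set $\mathcal L$ of regular loops, possibly of several dimensions, and a number $R\ge1$. To each loop we attach the cone

$$
\mathcal K=\{\xi\ne0:\ |\xi_\perp|\le R|y|\}.
$$

As $R$ grows, these cones exhaust the complement of a proper subspace.

Implied constants depend only on $\mathcal L$ and $R$. We always assume $\varepsilon\le\varepsilon_0(\mathcal L,R)\le e^{-1}$, where $\varepsilon_0$ is independent of $N$. By compactness, the functions $r,g$ are uniformly bounded and Lipschitz, and $0<r_-\le r\le r_+$. The frequencies, and the numbers $\langle g^2\rangle$ of oscillatory loops, are bounded above and away from zero.

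**Lemma 3.** *Fix $b\ge1$, on which the constants may also depend. Suppose that $\xi(0)\in\mathcal K$ and $|e|\le b\varepsilon|\xi|$ for all $t\geq0$. Then $y$ never vanishes and $\dot\theta=\omega+O(\varepsilon)$. There is a time $T_*=O(L)$, which may be taken to be zero if $z(0)=0$, such that for $t\ge T_*$ we have $z(t)=O(\varepsilon)$ and:*

1. *If $e(t)=0$ and no transmission occurs in $(t,t+\sigma]$, where $\sigma\le b\varepsilon$, then*
$$
\frac{|e(t+\sigma)|}{|\xi(t+\sigma)|}=\sigma r(\theta(t))+O(\varepsilon^2). \tag{2}
$$
2. *If the age $a(t)$ of the held sample is at most $b\varepsilon$, then*
$$
\dot\theta(t)=\omega+2a(t)g(\theta(t))+O(\varepsilon^2). \tag{3}
$$

*Proof.* See Appendix.

### C. Problem Statement

Consider $N$ loops from $\mathcal L$, with $S$, $m$ and $\mathcal E$ formed from their rate profiles. As in [3], [4], each transmission reserves the channel for a fixed time, and the scheduler may advance transmissions.

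**Definition 3 (Required Capacity).** A schedule assigns transmission instants to each loop. It has *capacity $C$* if any two transmissions are at least $1/C$ apart. It is *safe* if $|e_i(t)|\le\varepsilon|\xi_i(t)|$ for all $i$ and all $t\ge0$. The required capacity $C^*$ is the infimum of the $C$ for which a safe schedule of capacity $C$ exists from some initial data $(\xi_i(0),\hat\xi_i(0))$ with $\xi_i(0)\in\mathcal K_i$.

**Problem 1.** Determine $C^*$, and construct a scheduler that approaches it.

The definition lets the scheduler choose the initial data. A lower bound on $C^*$ therefore applies to every scheduler, however it is synthesized, and to every start in the cones. For the upper bound we prove more than the definition asks. The scheduler reaches safe operation from arbitrary states in the cones, using the same channel throughout.

## III. Construction of the Scheduler

The scheduler has three parts. A periodic reference motion keeps the peaks apart, a request mechanism turns desired sampling periods into transmissions, and a feedback law locks each loop to the reference.

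Let $n_0=\lceil\varepsilon^{-1/2}\rceil$. In this section $N_0\le N<2n_0$, where $N_0$ is a large constant. Other values of $N$ are treated in Section IV. Put

$$
G=\lceil\sqrt N\rceil,\qquad \eta=1/G,\qquad h=\varepsilon G .
$$

Since $\varepsilon N^2=O(1)$, we have $Nh=O(\eta)$ and $\varepsilon\le\eta$. We also use

$$
\gamma=\Gamma\eta,\qquad \beta_0=2r_+/r_-,\qquad \beta_1=1-\Gamma'\gamma,\qquad \kappa_i=\langle g_i/r_i\rangle .
$$

The constants $\Gamma,\Gamma'\geq1$ and $N_0$ are chosen in this order in the proof of Lemma 6. The last choice makes $\Gamma'\gamma$ small.

### A. Reference Motion

Let $\nu_i$ be a multiple of $\varepsilon\eta$ nearest to $\omega_i+\varepsilon\beta_1\kappa_i$. For any $\varphi\in\mathbb T^N$, the motion $t\mapsto\varphi+t\nu$ has period $G/\varepsilon$. Its peak load is

$$
Q(\varphi)=\max_tS(\varphi+t\nu).
$$

**Lemma 4.** *There is $\varphi$ with $Q(\varphi)\le\mathcal E(L)+O(\sqrt N\ln N)$.*

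*Proof.* Let $M=\lceil G^2/\varepsilon\rceil$. The function $t\mapsto S(\varphi+t\nu)$ is $O(N)$-Lipschitz. Its maximum thus exceeds its maximum over the times $k\eta$, $1\le k\le M$, by $O(\sqrt N)$ at most.

Take $s>0$ with $(\ln M+\psi(s))/s\le\mathcal E(\ln M)+1$, and put

$$
Z_i=\sum_{k=1}^M\exp\Big(s\sum_{j\le i}r_j(\varphi_j+k\eta\nu_j)\Big),\qquad Z_0=M .
$$

The mean of $Z_i$ over $\varphi_i\in\mathbb T$ is $Z_{i-1}\langle e^{sr_i}\rangle$. Choose $\varphi_1,\dots,\varphi_N$ in turn, each minimizing $Z_i$ among the multiples of $1/N$. The Lipschitz bound gives

$$
Z_i\le e^{O(s/N)}Z_{i-1}\langle e^{sr_i}\rangle .
$$

Hence the maximum over the grid is at most $s^{-1}\ln Z_N\le\mathcal E(\ln M)+O(1)$. Since $\ln M=L+O(\ln N)$, Lemma 1(2) completes the proof. ∎

Once $s$ is selected, this choice takes $O(N^3/\varepsilon)$ arithmetic operations and function evaluations.

### B. Request Generation

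Each loop holds a normalized period

$$
p_i(t)\in\eta\mathbb Z\cap[p_-,p_+],\qquad p_-=\frac1{2r_+},\quad p_+=\frac{\beta_0}{r_-}+1 .
$$

We take $N_0$ large enough that $p_+<G$. Time is divided into *steps* $[kh,(k+1)h)$. All periods are set at time zero. At time $kh>0$, only the loop $i\equiv k\pmod N$ revises its period.

Loops with the same period $p$ are arranged in *lanes* of at most $G$ members. For each $p$, at most one lane is not full. A lane with $n$ members, created at time $t_0$, issues requests at the times $t_0+j\varepsilon p/n$, $j\ge1$, for its members in cyclic order.

When a loop changes its period, it leaves its lane. The vacancy is filled from the non-full lane of the old period, if that lane exists and is a different one. The loop then joins the non-full lane of its new period, or opens a new lane.

At most three lanes change membership in this operation. Each is created afresh, unless it is empty. Its old version continues to issue requests for a time $\varepsilon p_+$ and then stops.

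**Lemma 5.** *There is $c_1$, depending only on $p_\pm$, such that:*

1. *If $\sum_i1/p_i(t)\le\varrho$ for all $t$, then any interval of length $\ell$ contains at most $(\varrho+c_1G)\ell/\varepsilon+c_1G$ requests.*
2. *Suppose that all ages are zero at time zero, and that requests are served in order with delay $O(\varepsilon\eta)$. Then, for every $t$, loop $i$ transmits in $(t,\ t+\varepsilon p_i(t)+O(\varepsilon\eta)]$. Its mean age over any step is $\varepsilon p_i/2+O(\varepsilon\eta)$.*

*Proof.* There are at most $N/G+p_+G+1=O(G)$ current lanes. In an interval of length $\ell\le h$, requests come from the lanes current at its left end and from at most six others. A lane with $n$ members and period $p$ contributes at most $n\ell/(\varepsilon p)+1$ requests. This proves the first claim for $\ell\le h$. Cutting a longer interval into pieces of length at most $h$ adds $O(G\ell/h)=O(\ell/\varepsilon)$, which is absorbed in $c_1$.

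The lane containing $i$ at time $t$ runs at least until $t+\varepsilon p_+$. It therefore issues a request for $i$ in $(t,t+\varepsilon p_i(t)]$. In particular, all ages are $O(\varepsilon)$.

After an initial portion of length $O(\varepsilon)$, the transmissions of $i$ in a step come from its current lane alone. Their spacing is $\varepsilon p_i+O(\varepsilon\eta)$, and the mean age between two of them is half their spacing. The two end portions of the step affect the mean by $O(\varepsilon^2/h)=O(\varepsilon\eta)$. ∎

Requests made at times $t_1\le t_2\le\cdots$ are served at $t'_1=t_1$ and $t'_j=\max\{t_j,t'_{j-1}+1/C\}$. The resulting schedule has capacity $C$. If every interval of length $\ell$ contains at most $C\ell+H$ requests, then, as in [17],

$$
t'_j-t_j=\max_{k\le j}\Big(\frac{j-k}C-(t_j-t_k)\Big)\le\frac HC. \tag{4}
$$

### C. Phase Locking

Call the intervals $[j/\omega_i,(j+1)/\omega_i)$ the *revolutions* of loop $i$. Let $T_i$ be the first multiple of $1/\omega_i$ that is at least $G/\varepsilon$.

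The reference $\theta_i^*$ is the continuous function that equals $\varphi_i+\nu_it$ for $t\ge T_i$ and has slope $\omega_i+\varepsilon\beta_0\kappa_i$ before $T_i$. Lift the error $\delta_i=\theta_i-\theta_i^*$ to a continuous real function with $|\delta_i(0)|\le1$. The scheduler can compute $\theta_i(t)$ from the model and the last sample.

During a revolution, let $u_i=-\gamma$ if $\delta_i\ge0$ at its start, and $u_i=\gamma$ otherwise. Whenever $p_i$ is set, it is obtained by rounding the following number down to $\eta\mathbb Z$:

$$
\begin{cases}
\beta_0/r_i(\theta_i(t))+u_i\,g_i(\theta_i(t)),&t<T_i,\\[2pt]
\beta_1/r_i(\theta_i^*(t))+u_i\,g_i(\theta_i^*(t)),&t\ge T_i.
\end{cases} \tag{5}
$$

The first line governs the start-up, during which sampling is slow enough for any configuration of phases to fit in the channel. The second line samples slightly ahead of the triggering rule.

**Lemma 6.** *The constants $\Gamma,\Gamma',N_0$ can be chosen so that, for every $\varphi$:*

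1. *Whatever the values of the $\theta_i$, rule (5) keeps $p_i$ in $[p_-,p_+]$. Any interval of length $\ell$ contains at most $(Q(\varphi)+O(\sqrt N))\ell/\varepsilon+c_1G$ requests.*
2. *Suppose that $\xi_i(0)=\hat\xi_i(0)\in\mathcal K_i$, and that requests are served in order with delay at most $12c_1\varepsilon\eta/r_-$. Then $|e_i|=O(\varepsilon)|\xi_i|$ at all times, and $|e_i|<\varepsilon|\xi_i|$ from time $G/\varepsilon+O(1)$ on.*

*Proof.* See Appendix.

## IV. Main Results

### A. Achievable Capacity

**Theorem 1 (Upper Bound).** *Fix a compact set $\mathcal L$ of regular loops and $R\ge1$. There are $c,\varepsilon_0>0$ such that the following holds for all $\varepsilon\le\varepsilon_0$ and any $N\ge2$ loops from $\mathcal L$. If*

$$
\varepsilon C\ge\mathcal E(L)+c\big(\sqrt N\ln N+N\varepsilon^{1/5}\big), \tag{6}
$$

*then there is a scheduler which, from any $\xi_i(0)=\hat\xi_i(0)\in\mathcal K_i$, produces a schedule of capacity $C$ such that:*

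- *$|e_i|\le c\varepsilon|\xi_i|$ at all times;*
- *$|e_i|<\varepsilon|\xi_i|$ for $t\ge c\sqrt N/\varepsilon$.*

*In particular, $\varepsilon C^*$ is at most the right-hand side of (6).*

*Proof.* If $N<N_0$, use a round robin in which each loop has period $\varepsilon/(2\max_{\mathcal L}\|F\|)$. By (1), $|e_i|<\varepsilon|\xi_i|$. This needs $\varepsilon C=O(1)$, which (6) provides for large $c$.

If $N_0\le N<2n_0$, use Section III with $\varphi$ from Lemma 4. By Lemma 6(1) and (6), estimate (4) applies with $H=c_1G$. Since $\varepsilon C\ge m\ge Nr_-$ and $G^2\le4N$, the delay is at most $4c_1\varepsilon\eta/r_-$. Lemma 6(2) gives both conclusions.

If $N\ge2n_0$, split the loops into groups with sizes in $[n_0,2n_0)$. For small $\varepsilon_0$ we have $n_0\ge N_0$. Run Section III separately for each group, and feed all requests into one queue.

By Lemmas 1 and 4, the peak load of a group exceeds its mean load by $O(\sqrt{n_0}L)$. Summing Lemma 6(1) over the groups bounds the number of requests in an interval of length $\ell$ by

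$$
\big(m+O(NL\varepsilon^{1/4})\big)\frac\ell\varepsilon+\frac{4c_1N}{\sqrt{n_0}} .
$$

Since $L\varepsilon^{1/4}=O(\varepsilon^{1/5})$, estimate (4) applies. The delay is at most $4c_1\varepsilon/(r_-\sqrt{n_0})$. Each group has $\eta\ge1/(3\sqrt{n_0})$, so Lemma 6(2) applies to it.

In all cases, Lemma 3 shows that $\xi_i(t)\in\mathcal K_i$ for large $t$. Shifting the time origin gives the bound on $C^*$. ∎

Since $F$ is Hurwitz and $\varepsilon$ is small, the bound $|e_i|\le c\varepsilon|\xi_i|$ gives exponential decay during the start-up as well, by the Lyapunov argument of [1].

### B. Optimality

**Lemma 7.** *Consider a safe schedule of capacity $C$ with $\xi_i(0)\in\mathcal K_i$. Each loop transmits within $O(\varepsilon)$ after any given time. A transmission of loop $i$ at $t\ge T_*$ is followed by another within $\varepsilon/r_i(\theta_i(t))+O(\varepsilon^2)$. Moreover,*

$$
\varepsilon C\ge S(\theta(t))-O(N\sqrt\varepsilon)\qquad\text{for all }t\ge T_*. \tag{7}
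$$

*Proof.* Suppose that a loop does not transmit in $(t,t+\sigma]$, where $\sigma=4\|F^{-1}\|\varepsilon$. Then

$$
e(t+\sigma)-e(t)=-\sigma F\xi(t)+O(\varepsilon^2)|\xi(t)| .
$$

The right side has norm at least $(4\varepsilon-O(\varepsilon^2))|\xi(t)|$. Safety bounds the left side by $3\varepsilon|\xi(t)|$, a contradiction. This proves the first claim, and (2) gives the second.

During $[t,t+\sqrt\varepsilon]$ each phase changes by $O(\sqrt\varepsilon)$. Thus loop $i$ transmits at least $r_i(\theta_i(t))/\sqrt\varepsilon-O(1)$ times in this interval. The channel admits at most $C\sqrt\varepsilon+1$ transmissions, and (7) follows. ∎

For $\Delta\in[0,1/N]^N$, the *detuned* collection is obtained by multiplying $A_i$ and $B_i$ by $1+\Delta_i/\omega_i$ in each oscillatory loop. This rescaling of time changes the frequency to $\omega_i+\Delta_i$ and multiplies $r_i$ by $1+O(1/N)$. It therefore changes $S$, $m$ and $\mathcal E$ by $O(1)$. All detuned loops lie in a compact set of regular loops determined by $\mathcal L$, so the preceding results apply to them.

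**Theorem 2 (Effective-Bandwidth Law).** *Fix $\mathcal L$ and $R$ as in Theorem 1. There are $c,\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and any $N\ge2$ loops from $\mathcal L$:*

1. *$\varepsilon C^*\ge m-cN\sqrt\varepsilon$.*
2. *If $\Delta$ is uniform on $[0,1/N]^N$, then with probability at least $1-N^{-\ln N}$ the detuned collection satisfies*
$$
\big|\varepsilon C^*-\mathcal E(L)\big|\le c\big(\sqrt N\ln N+N\varepsilon^{1/5}\big).
$$

*Proof.* For any safe schedule starting in the cones, Lemma 3 gives

$$
\theta_i(T_*+t)=\theta_i(T_*)+\omega_it+O(\varepsilon t). \tag{8}
$$

The mean of $r_i(\theta_i(T_*+t))$ over $0\le t\le\varepsilon^{-1/2}$ is therefore $\langle r_i\rangle+O(\sqrt\varepsilon)$. Averaging (7) proves the first claim.

In the second claim, the upper bound is Theorem 1. For the lower bound, let $S$ and $\mathcal E$ refer to the loops before detuning. Put $L'=L-c'\ln^2N$, where $c'$ is a large absolute constant.

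If $L'<L/2$, then $L=O(\ln^2N)$. Lemma 1(1) gives $\mathcal E(L)\le m+O(\sqrt N\ln N)$, and the first claim suffices.

Suppose now that $L'\ge L/2$. Apply Lemma 2 to

$$
\mathcal A=\{S\ge\mathcal E(L')-2r_+\sqrt N\},\qquad V=N(\omega+\Delta)\bmod1 .
$$

The vector $V$ is uniform, and $\operatorname{vol}\mathcal A\ge\frac34e^{-L'}$ by Lemma 1(3). For large $c'$, the integer supplied by Lemma 2 satisfies $k\le1/(\varepsilon N^2)$.

Fix $\Delta$ in the event of Lemma 2, and take any safe schedule for the detuned loops that starts in the cones. Choose $k$ for the starting point $\varphi=\theta(T_*)$. By (8), with the detuned frequencies, every oscillatory coordinate satisfies

$$
\theta_i(T_*+Nk)=\varphi_i+kV_i+O(1/N)\pmod 1 .
$$

The other coordinates do not affect $S$. Since the profiles are Lipschitz,

$$
S(\theta(T_*+Nk))\ge\mathcal E(L')-2r_+\sqrt N-O(\ln N).
$$

By Lemma 1(2) and $L\ge2c'\ln^2N$,

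$$
\mathcal E(L)-\mathcal E(L')=O\big(\ln^2N\sqrt{N/L}\big)=O(\sqrt N\ln N).
$$

Inequality (7) completes the proof. ∎

### C. From Peak Rates to Mean Rates

Put $\rho_i=\max r_i$ and $\mathcal V=\sum_i(\langle r_i^2\rangle-\langle r_i\rangle^2)$.

**Corollary 1.** *Let $\alpha\to0$ and $N\to\infty$, with loops from $\mathcal L$ detuned as in Theorem 2. With probability tending to one:*

1. *If $N/\ln(1/\alpha)\to0$, then $\sqrt\alpha\,C^*=\sum_i\rho_i+o(N)$.*
2. *If $N/\ln(1/\alpha)\to\infty$, then $\sqrt\alpha\,C^*=m+o(N)$. This also holds without detuning.*
3. *If $N/\ln(1/\alpha)\to\infty$, $\ln^2N=o(\ln(1/\alpha))$ and $\liminf\mathcal V/N>0$, then*
$$
\sqrt\alpha\,C^*=m+(1+o(1))\sqrt{\mathcal V\ln(1/\alpha)} .
$$

*Proof.* For each $d>0$, the Lipschitz bound gives $q\in(0,1)$ such that $\langle e^{sr_i}\rangle\ge qe^{s(\rho_i-d)}$ for all $i$ and $s>0$. Hence $\mathcal E(L)\ge\sum_i\rho_i-Nd$ once $L\ge N\ln(1/q)$. With Lemma 1(1) and Theorem 2, this proves the first claim.

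The second claim follows from Lemma 1(1), Theorem 1 and Theorem 2(1).

For the third, put $s_0=\sqrt{2L/\mathcal V}$, which tends to zero. For $s\le2s_0$, Taylor's formula gives

$$
\psi(s)/s=m+\mathcal Vs/2+O(L).
$$

The infimum of $(L+\psi(s))/s$ over this range is thus $m+\sqrt{2\mathcal VL}+O(L)$. Since $\psi(s)/s$ is nondecreasing, for $s\ge2s_0$ it is at least $m+\sqrt{2\mathcal VL}-O(L)$. Therefore

$$
\mathcal E(L)=m+\sqrt{2\mathcal VL}+O(L).
$$

Both this error and the error in Theorem 2 are $o(\sqrt{NL})$. ∎

For a fixed number of loops, the limit can be identified exactly. Let $\Pi(\rho)$ be the infimum of the capacities of schedules in which each loop $i$ transmits in every closed interval of length $1/\rho_i$ in $[0,\infty)$. This is a continuous-time pinwheel problem [15], with no dynamics in it. The function $\Pi$ is homogeneous of degree one, and $\sum_i\rho_i\le\Pi(\rho)\le N\max_i\rho_i$.

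**Theorem 3 (Fixed Number of Loops).** *Fix $R$ and $N$ regular loops. If the frequencies of the oscillatory loops are linearly independent over $\mathbb Q$, then*

$$
\lim_{\alpha\to0}\sqrt\alpha\,C^*=\Pi(\rho).
$$

*Proof.* Fix a small $d>0$. Take a pinwheel schedule for the rates $(1+d)\rho/\varepsilon$, with capacity at most $(1+d)^2\Pi(\rho)/\varepsilon$. Start with $z_i(0)=0$ and $e_i(0)=0$. By (1), Lemma 3 applies with $T_*=0$. By (2), the schedule is safe for small $\varepsilon$. Hence $\limsup\varepsilon C^*\le\Pi(\rho)$.

Let $c_*=\liminf\varepsilon C^*$, which is positive by Theorem 2(1). Choose safe schedules along a sequence $\varepsilon\to0$ with $\varepsilon C\to c_*$.

By Kronecker's theorem and compactness, there is $T$ with the following property. From any initial phases, the linear flow with frequencies $\omega_i$ brings all oscillatory phases simultaneously within $d$ of maximizers of the $r_i$ before time $T$. For small $\varepsilon$, equation (8) then gives an interval of length $d$, after $T_*$, on which $r_i(\theta_i)\ge\rho_i-O(d)$ for all $i$.

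Discard an initial portion of length $O(\varepsilon)$, during which every loop transmits. By Lemma 7, the gaps of loop $i$ in the remaining interval are at most $\varepsilon(1+O(d))/\rho_i$.

Move this interval to the origin and dilate it by $1/\varepsilon$. Its length tends to infinity. Along a diagonal subsequence, the $k$-th transmission time of each loop converges for every $k$. The limit is a schedule of capacity $c_*$ with gaps at most $(1+O(d))/\rho_i$, including the gap from time zero. Thus $\Pi(\rho)\le(1+O(d))c_*$, and we let $d\to0$. ∎

**Remark 2.** For a planar oscillatory loop, $\rho_i=\|F_i\|$, and $\varepsilon/\rho_i$ is the minimum inter-sample time to first order. For such loops, under the hypothesis of Theorem 3, the test that [2] set out to improve is asymptotically exact. Corollary 1 shows that the intended gain is nevertheless fully available once $N\gg\ln(1/\alpha)$.

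**Remark 3.** Detuning cannot be omitted from Theorem 2(2). For identical loops the $\nu_i$ can be taken equal, and $\varphi_i=i/N$ gives $Q(\varphi)=m+O(1)$. Lemma 6 and (4) then give $\varepsilon C^*\le m+O(\sqrt N)$ for $N_0\le N<2n_0$. If the profile is not constant, $N$ is large and $L\gg N$, this is below $\mathcal E(L)$ by an amount of order $N$.

## V. Numerical Example

Consider the loop used in [1] and [2]:

$$
A=\begin{bmatrix}0&1\\-2&3\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}1&-4\end{bmatrix}.
$$

Here $\lambda=e^{2\pi\mathrm i/3}$, and the eigenvalues of $A$ are $1$ and $2$. The loop is regular by Remark 1. With $v=(1,\lambda)^T/\sqrt2$ we have $F\zeta(\theta)=\zeta(\theta+1/3)$, so

$$
r(\theta)^2=\frac{2-\cos(\vartheta+4\pi/3)}{2-\cos\vartheta},\qquad \vartheta=4\pi\theta+\frac{2\pi}3 .
$$

The peak of $r$ is $(1+\sqrt5)/2$, and $\langle r^2\rangle=\sqrt3-\frac12$. Quadrature gives mean $1.056$ and variance $0.118$. For $N$ copies, the effective bandwidth per loop is approximately as follows.

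| $N/L$ | $\to0$ | $1$ | $10$ | $100$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\mathcal E(L)/N$ | 1.62 | 1.51 | 1.21 | 1.10 | 1.06 |

By Theorem 2, these are the limits in probability of $\sqrt\alpha\,C^*/N$ for detuned copies, as $N\to\infty$ and $\alpha\to0$ with the indicated ratio. In the last regime a channel carries about $53\%$ more loops than the minimum inter-sample time suggests. The table evaluates the asymptotic formula. It does not certify a particular pair $(N,\alpha)$, because the constants $c$ and $\varepsilon_0$ have not been estimated.

## VI. Conclusion

For regular LTI loops with small thresholds and randomly detuned frequencies, the capacity needed to meet all deadlines is an effective bandwidth, up to lower-order terms. The threshold $\sqrt\alpha$ plays the role of a loss probability. The number of loops relative to $\ln(1/\alpha)$ decides whether the channel must be dimensioned for peak traffic or for mean traffic. A scheduler attaining the bound can be built without a product of automata.

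The analysis uses the scale-invariant, disturbance-free model of [2], and the scheduler relies on accurate knowledge of the frequencies. Large thresholds, uncertain plants, and disturbances strong enough to compete with the phase control are not covered.

## Appendix

**Proof of Lemma 1.** Let $P_s$ have density $e^{sS-\psi(s)}$ on $\mathbb T^N$. The coordinates are independent under $P_s$. Thus $S$ has mean $\psi'(s)$ and variance $\psi''(s)\le Nr_+^2/4$. It follows that

$$
ms\le\psi(s)\le ms+Nr_+^2s^2/8 .
$$

Together with $\psi(s)\le s\max S$, this proves the first claim.

The function $\mathcal E$ is nondecreasing and concave, with $\mathcal E(0)=m$. Its slope between $L_1$ and $L_2$ is at most $(\mathcal E(L_1)-m)/L_1$. This proves the second claim.

For the third, put $d=r_+\sqrt N$. Chebyshev's inequality gives $P_s\{|S-\psi'(s)|\le d\}\ge3/4$. If $\mathcal E(L)-d\le m$, the claim follows by taking $s=0$. Otherwise,

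$$
\psi'(0)<\mathcal E(L)-d<\max S=\lim_{s\to\infty}\psi'(s),
$$

so $\psi'(s)=\mathcal E(L)-d$ for some $s>0$. Then

$$
\operatorname{vol}\{\mathcal E(L)-2d\le S\le\mathcal E(L)\}\ge\tfrac34e^{\psi(s)-s\mathcal E(L)}\ge\tfrac34e^{-L}.\qquad∎
$$

**Proof of Lemma 2.** The proof has four steps. Put

$$
J=\lceil2\log_2N\rceil,\qquad d=\frac{N^{-\ln N}}{J+1},\qquad k_0=\Big\lceil\frac2{d^2\operatorname{vol}\mathcal A}\Big\rceil,\qquad q_j=k_0N^j .
$$

*First:* we build $V$ from independent vectors. Let $V_0,\dots,V_J$ be independent and uniform on $[0,1)^N$. With integer parts taken coordinatewise, define

$$
W_J=V_J,\qquad W_j=\frac{\lfloor NV_j\rfloor+W_{j+1}}N\quad(1\le j<J),\qquad V=\frac{\lfloor q_1V_0\rfloor+W_1}{q_1}.
$$

Each $W_j$ is uniform, and so is $V$. It suffices to prove the lemma for this realization of $V$. Since $q_jV=W_j$ modulo one,

$$
\operatorname{dist}(q_jV,V_j)\le\frac1N\quad(1\le j\le J),\qquad \operatorname{dist}(kV,kV_0)\le\frac1N\quad(1\le k\le k_0). \tag{9}
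$$

*Second:* we cover most starting points. Let

$$
U_0=\{\varphi:\ \varphi+kV_0\notin\mathcal A\text{ for all }1\le k\le k_0\}.
$$

If $\varphi$ is uniform and independent of $V_0$, the points $\varphi+kV_0$ are uniform and pairwise independent. Chebyshev's inequality gives

$$
\mathbb E\operatorname{vol}U_0\le\frac1{k_0\operatorname{vol}\mathcal A}\le\frac{d^2}2 .
$$

Hence $\operatorname{vol}U_0\le d/2$, except with probability at most $d$.

*Third:* we repeatedly square the uncovered volume. Let $U_j=U_{j-1}\cap(U_{j-1}-V_j)$. Given $V_0,\dots,V_{j-1}$, the expected volume of $U_j$ is $(\operatorname{vol}U_{j-1})^2$. By Markov's inequality,

$$
\frac{\operatorname{vol}U_j}d\le\Big(\frac{\operatorname{vol}U_{j-1}}d\Big)^2,
$$

except with probability at most $d$. Therefore, with probability at least $1-N^{-\ln N}$,

$$
\operatorname{vol}U_J\le2^{-2^J}\le2^{-N^2}<N^{-N}.
$$

*Fourth:* we cover all starting points. On this event, the cube of side $1/N$ around any $\varphi$ contains a point $\varphi'\notin U_J$. By the definition of $U_J$, there are $1\le k'\le k_0$ and $b_j\in\{0,1\}$ with

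$$
\varphi'+k'V_0+\sum_{j=1}^Jb_jV_j\in\mathcal A .
$$

Put $k=k'+\sum_jb_jq_j$. By (9), $\operatorname{dist}(\varphi+kV,\mathcal A)\le(J+2)/N$. Finally, $k\le2k_0N^J\le e^{O(\ln^2N)}/\operatorname{vol}\mathcal A$. ∎

**Proof of Lemma 3.** On the invariant subspace of the remaining eigenvalues, we have $\|e^{(F-\operatorname{Re}\lambda\,I)t}\|\le c_0e^{-\mu t}$. The constants $c_0\ge1$ and $\mu>0$ can be taken uniform over $\mathcal L$.

We have $\dot y=\lambda y+w^TBKe$ and $|e|\le b\varepsilon|y|(2+|z|)$. As long as $y\neq0$, it follows that

$$
\dot z=(F-\operatorname{Re}\lambda\,I)z+O(\varepsilon)(1+|z|)^2,
$$

with all terms in that subspace. While $|z|\le c_0R+1$, variation of constants gives

$$
|z(t)|\le c_0|z(0)|e^{-\mu t}+O(\varepsilon),
$$

and $\dot y/y$ is bounded. For small $\varepsilon$, the value $c_0R+1$ is therefore never reached, and $y$ never vanishes. This also yields $T_*$.

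For $t\ge T_*$ we have $|F\xi|/|\xi|=r(\theta)+O(\varepsilon)$, so (1) implies (2).

For an oscillatory loop,

$$
\dot\theta=\omega+\frac1{2\pi}\operatorname{Im}\frac{w^TBKe}y=\omega+O(\varepsilon).
$$

If $a\le b\varepsilon$ and $t\ge T_*$, then (1) gives $e=-|y|\big(aF\zeta(\theta)+O(\varepsilon^2)\big)$. Substitution yields (3). For a real loop, the statements about $\dot\theta$ hold by definition. ∎

**Proof of Lemma 6.** The proof has four steps. We assume that $\Gamma'\gamma$ is below a small constant depending only on $\mathcal L$, which will be ensured by the choice of $N_0$. In this proof, implied constants do not depend on $\Gamma$ or $\Gamma'$.

*First:* we bound the load. A period obtained from the first line of (5) lies in $[1/r_-,p_+]$, and one obtained from the second lies in $[p_-,p_+]$.

In the first case, $1/p_i(t)\le r_-$. In the second, the period was computed from the reference at most $Nh=O(\eta)$ time units before $t$. In either case,

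$$
1/p_i(t)\le r_i(\varphi_i+\nu_it)+O(\Gamma'\gamma).
$$

Thus Lemma 5(1) applies with $\varrho=Q(\varphi)+O(\Gamma\Gamma'\sqrt N)$. This proves the first claim once $\Gamma$ and $\Gamma'$ are fixed. No property of the actual phases has been used.

*Second:* we compute the phase advance over a revolution. Assume the hypotheses of the second claim. By Lemma 5(2), all ages are $O(\varepsilon)$. By (1), $|e_i|=O(\varepsilon)|\xi_i|$, so Lemma 3 applies. In particular, $\dot\delta_i=O(\varepsilon)$.

Fix an oscillatory loop $i$, omit its index except in $T_i$, and put $\chi=\langle g^2\rangle$. Consider a revolution $I=[t_j,t_{j+1})$ with $t_j\ge T_*$. Suppose that either $t_j<T_i$, in which case put $\beta=\beta_0$, or $t_j\ge T_i$ and $|\delta(t_j)|\le\eta$, in which case put $\beta=\beta_1$.

Outside the first $Nh=O(\eta)$ time units of $I$, rule (5) gives

$$
p(t)=\beta/r(\theta(t))+u\,g(\theta(t))+O(\eta).
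$$

Within a step, $g(\theta(t))$ varies by $O(h)=O(\eta)$. The incomplete steps at the ends of $I$ have total length $O(\eta)$. Hence Lemma 5(2) yields

$$
\int_I2a\,g(\theta)\,dt=\varepsilon\int_Ip\,g(\theta)\,dt+O(\varepsilon\eta)=\frac\varepsilon\omega\big(\beta\kappa+u\chi+O(\eta)\big).
$$

The last equality uses $\theta(t)=\theta(t_j)+\omega(t-t_j)+O(\varepsilon)$ on $I$.

The slope of $\theta^*$ on $I$ is $\omega+\varepsilon\beta\kappa+O(\varepsilon\eta)$. By (3),

$$
\delta(t_{j+1})-\delta(t_j)=\frac\varepsilon\omega\big(u\chi+O(\eta)\big). \tag{10}
$$

*Third:* we prove locking. Choose $\Gamma$, uniformly over the oscillatory loops of $\mathcal L$, so that $\Gamma\chi\ge8$ and the term $O(\eta)$ in (10) has absolute value at most $\gamma\chi/2$. With $d=\varepsilon\gamma\chi/\omega$, the choice of the sign of $u$ gives

$$
|\delta(t_{j+1})|\le\max\{|\delta(t_j)|-d/2,\ 3d/2\}. \tag{11}
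$$

At the first revolution boundary after $T_*$, we have $|\delta|\le1+O(\varepsilon L)\le2$. By (11), the error at the boundaries falls to $3d/2$ within a further time

$$
\frac4{\varepsilon\gamma\chi}+O(1)\le\frac G{2\varepsilon}+O(1).
$$

For small $\varepsilon$ this happens before $T_i$, and $3d/2\le\eta$. The hypothesis of the second step then holds at all later boundaries by induction. Consequently, $\delta(t)=O(\varepsilon)$ for all $t\ge T_i$.

*Fourth:* we verify the deadlines. Let loop $i$ transmit at $t\ge T_i+Nh$. By (5), Lemma 5(2) and the third step, its next transmission occurs within

$$
\varepsilon\big(\beta_1/r_i(\theta_i(t))+O(\gamma)\big).
$$

For a real loop this holds without locking, because $r_i$ is constant and $g_i=0$. By (2) and $\varepsilon\le\gamma$, until that transmission,

$$
|e_i|/|\xi_i|\le\varepsilon\big(1-\Gamma'\gamma+O(\gamma)\big).
$$

Choose $\Gamma'$ larger than the implied constant, so that the right side is less than $\varepsilon$. Finally, choose $N_0$ so that $\Gamma'\gamma$ is as small as assumed at the outset. The first such transmission occurs by time $G/\varepsilon+O(1)$. ∎
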